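# Coarse Reporting in the Bottleneck Model with Heterogeneous Users: The Price of Exact Strategyproofness

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator schedules a continuum of users through a saturated bottleneck. Each user sends one of $M$ messages from a common menu that is fixed before demand is known. Sakai and Kawase (2026) bounded the misreporting gain and the efficiency loss of one such mechanism when users differ only in preferred arrival time. We ask what the best mechanism can do when users have $d\ge2$ private parameters, such as a preferred arrival time and the cost of missing it. Schedule costs are strongly convex, demand densities are bounded, and the heterogeneity is nondegenerate. Let $\Delta=M^{-1/d}$. A grid mechanism with shadow-price tolls has loss and mean misreporting gain $O(\Delta^2)$. Our main theorem shows that this gain is at a threshold. Every mechanism whose mean gain is below a small multiple of $\Delta^2$ has worst-case loss of order at least $\Delta$, whatever its menu, lotteries and tolls. Under an additional curvature condition, we construct an exactly strategyproof mechanism with loss $O(\Delta)$. Under that condition the trade-off among menu size, gain and loss is determined up to constant factors, and exact strategyproofness squares the number of messages needed for a given loss.

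## 1. Introduction

### 1.1 Background and Motivation

A reservation system asks a traveler to pick from a list and then assigns a passage time and a charge. Sakai and Kawase (2026) studied such a system in the bottleneck model of Vickrey (1969). Users report slots of width $\Delta$, and the operator implements the dynamic system optimum (DSO) for the reports and charges the shadow price of capacity. They obtained an efficiency loss $O(\Delta^2)$ and, under further conditions, a misreporting gain $O(\Delta^2)$. They left heterogeneous users and equilibrium reporting for future work.

These guarantees do not say whether an operator should accept the remaining incentive to misreport. With one private parameter it can be removed by adjusting tolls, at no cost in efficiency. But travelers also differ in how much they mind being early or late. The boundary between those who prefer one passage time and those who prefer the next is then a hypersurface in the type space, and its position and direction change with demand. One menu has to serve all of these boundaries. We determine what this costs.

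### 1.2 Main Results

We consider nonatomic users with $d\ge2$ private parameters, a saturated bottleneck, strongly convex schedule costs and bounded demand densities. Performance is measured in the worst case over demand. Write $L$ for the loss per user, $\varepsilon$ for the largest misreporting gain and $\bar\varepsilon\le\varepsilon$ for the mean gain. A grid with $M$ cells has width of order $\Delta=M^{-1/d}$.

First, if the heterogeneity is nondegenerate (Assumption 2.2), every mechanism satisfies
$$
\frac{L}{\Delta}+\frac{\bar\varepsilon}{\Delta^2}\ \ge\ \text{const}>0
$$
(Theorem 4.1). Menu cells may be arbitrary measurable sets, and assignments may be randomized. The assumption covers the asymmetric quadratic cost of Sakai and Kawase with private earliness and lateness coefficients.

Second, a grid mechanism has $L,\bar\varepsilon=O(\Delta^2)$, and its loss is $O(\Delta^2)$ at every reporting equilibrium (Theorem 3.3). Under the curvature condition (1) below, it also has $\varepsilon=O(\Delta^2)$. Under the same condition, another mechanism is exactly strategyproof with $L=O(\Delta)$ (Theorem 3.4).

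Third, under both nondegeneracy and (1), the smallest menu that achieves $L\le l\le1$ and $\varepsilon\le e$ has size of order
$$
\Bigl(\max\bigl\{l^{-1},\ \min\{e^{-1},\,l^{-2}\}\bigr\}\Bigr)^{d/2}
$$
(Theorem 5.2). Tolerating a gain comparable to the loss takes about $l^{-d/2}$ messages. Tolerating no gain takes about $l^{-d}$.

### 1.3 Related Work

Bottleneck models with heterogeneous users are treated by Arnott, de Palma and Lindsey (1994) and Lindsey (2004), without limits on reporting. Our setting, including price-taking users and saturated capacity, comes from Sakai and Kawase (2026).

For one-dimensional types, losses of order $M^{-2}$ appear in Wilson (1989). Blumrosen, Nisan and Segal (2007) and Blumrosen and Feldman (2013) show that, in auctions and a wider class of single-parameter problems, dominant strategies cost nothing beyond the message constraint. Theorem 5.2 measures how this conclusion fails with two or more parameters.

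Two papers on multidimensional types are closest to ours. Hyafil and Boutilier (2007) study reports from a fixed partition. They point out the obstruction to exact implementation in their model and use regret to bound both manipulation and loss. Bergemann, Shen, Xu and Yeh (2012) obtain the quantization rate $M^{-2/d}$ for a product menu designed for a known environment. Neither gives the optimal rate under an incentive constraint when the partition is fixed before prices are known, and we know of no earlier result that does.

The communication cost of incentives is studied by Fadel and Segal (2009), Dobzinski, Ron and Vondrák (2022) and Qiu (2026). The last two prove exponential separations for combinatorial auctions as the number of items grows. Here the dimension is fixed, reporting takes one round, and the accuracy varies. A related geometric obstruction is due to Choné and Le Meur (2001): convex piecewise linear functions on structured meshes cannot approximate every convex function.

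Our proofs borrow several ideas. Lemmas 3.1 and 3.2 are an instance of the nestedness construction of Chiappori, McCann and Pass (2017); see also Nenna and Pass (2020). The lower bound uses the monotonicity inequality of Rochet (1987), Lipschitz truncation in the spirit of Acerbi and Fusco (1984), and the Jacobian identity of compensated compactness (Murat 1978). Its averaging step is modeled on Córdoba (1977) and on velocity averaging (Golse, Lions, Perthame and Sentis 1988). We prove the versions that we need.

### 1.4 Paper Organization

Section 2 sets up the model and Section 3 gives the two mechanisms. Section 4 states the lower bound and its main steps, and Section 5 derives the trade-off. Sections 6 and 7 discuss the results. Proofs are in the appendix.

## 2. Basic Assumptions

### 2.1 Network and Users

A bottleneck of capacity $\mu$ serves a mass $N=\mu T$ of users during $[0,T]$. A user's type is $x=(\theta,y)\in X=[0,T]\times Y$. Here $\theta$ is the preferred arrival time, and $y$ lies in a compact box $Y\subset\mathbb R^{d-1}$ with nonempty interior.

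Fix $\nu^{\rm peak}>\mu$ and put $\eta=1-\mu/\nu^{\rm peak}$. The set of possible demands is
$$
\mathcal D=\Bigl\{\nu:\ 0\le\nu\le\nu^{\rm peak}/|Y|,\ \int_X\nu\,dx=N\Bigr\}.
$$
We also write $\nu$ for the corresponding measure. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $T,\mu,\nu^{\rm peak},Y$ and the cost function.

### 2.2 Schedule Delay Cost

Arriving at time $t$ costs type $x$ the amount $c(x,t)=f(t-\theta,y)$, in money.

**Assumption 2.1 (Cost).** The function $f:\mathbb R\times Y\to\mathbb R$ has a locally Lipschitz gradient, and $f(0,y)=f_z(0,y)=0$. The difference quotients of $f_z(\cdot,y)$ lie in $[\ddot c_{\min},\ddot c_{\max}]$, where $\ddot c_{\min}>0$.

This assumption is in force throughout. Define $\zeta(\omega,y)$ by $f_z(\zeta,y)=-\omega$. It is the displacement from $\theta$ that a user chooses when the toll has slope $\omega$. The lower bounds need all the parameters to affect this response.

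**Assumption 2.2 (Nondegenerate heterogeneity).** We have $d\ge2$, and there is an interior point $y_0\in Y$ such that every neighborhood of $0$ contains $\omega_1,\dots,\omega_d$ satisfying:

- (H1) $f$ is smooth near each point $(\zeta(\omega_i,y_0),y_0)$;
- (H2) $\partial_\omega\nabla_y\zeta(\omega_i,y_0)\ne0$ for each $i$;
- (H3) the vectors $(1,\nabla_y\zeta(\omega_i,y_0))$ form a basis of $\mathbb R^d$.

**Example 2.3.** Among costs satisfying Assumption 2.1, the following are nondegenerate.

(a) Let $f=\beta f_0(z)$ with $y=\beta>0$ and $f_0$ smooth away from $0$, so $d=2$. Then $\zeta_\beta=\omega/(\beta^2f_0''(\zeta))$ is nonzero for $\omega\neq0$ and tends to $0$ with $\omega$. Its $\omega$-derivative is therefore nonzero on intervals arbitrarily close to $0$. Take two points of such an interval.

(b) Let $f=\beta z^2$ for $z\le0$ and $f=\gamma z^2$ for $z>0$, with $y=(\beta,\gamma)$, so $d=3$. Then $\nabla_y\zeta$ equals $(\omega/(2\beta^2),0)$ for $\omega>0$ and $(0,\omega/(2\gamma^2))$ for $\omega<0$. Take two positive values and one negative value.

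(c) For any $d\ge 2$, let $f=\sum_{j=2}^dy_jz^j$ near $z=0$. The vector in (H3) is proportional to $(f_{zz},-2\zeta,\dots,-d\zeta^{d-1})$. Any $d$ distinct small values work, by Vandermonde's determinant.

Some upper bounds use the **curvature condition**
$$
\kappa:=\ddot c_{\min}-\eta\,\ddot c_{\max}>0. \tag{1}
$$
For identical cost functions it is weaker than the condition $\eta<1/2$, $\ddot c_{\min}/\ddot c_{\max}>\eta+\eta^2$ of Sakai and Kawase. Here the curvature bounds range over the population, so (1) limits heterogeneity when demand can be sharply peaked. The lower bounds do not use it.

### 2.3 Mechanisms and Their Performance

**Definition 2.4.** A *mechanism with $M$ messages* has a set of at most $M$ messages and a measurable map $r$ from types to messages, called truthful reporting. To each vector $(n_m)$ of reported masses it assigns probability measures $Q_m$ on $[0,T]$ and tolls $P_m$ such that $\sum_mn_mQ_m=\mu\,dt$.

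The last equality is the capacity constraint, since $N=\mu T$. The map $r$ does not depend on demand. A single user cannot change $(n_m)$. The cost of message $m$ to type $x$ and the misreporting gain are
$$
C(m;x)=\int c(x,t)\,dQ_m(t)+P_m,\qquad g(x)=C(r(x);x)-\min_mC(m;x).
$$
The mechanism is *strategyproof* if $g\equiv0$ for every vector of reported masses.

Let $J(\nu)$ be the total schedule cost under truthful reports. Let $J^*(\nu)$ be the DSO cost, that is, the least cost of transporting $\nu$ to $\mu\,dt$. With $g$ evaluated at truthful reports, set
$$
L=\sup_{\nu\in\mathcal D}\frac{J(\nu)-J^*(\nu)}N,\qquad
\varepsilon=\sup_{\nu\in\mathcal D}\sup_{x\in X}g(x),\qquad
\bar\varepsilon=\sup_{\nu\in\mathcal D}\frac1N\int g\,d\nu .
$$
Throughout, $\Delta=M^{-1/d}$.

## 3. Two Coarse Mechanisms

### 3.1 Optimal Assignment and Toll

For a continuous toll $p$, define
$$
\lambda(x)=\min_t\{c(x,t)+p(t)\},\qquad R(x,t)=c(x,t)+p(t)-\lambda(x)\ge0,
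$$
and let $\tau(x)$ be the smallest minimizer. Every feasible assignment of a demand $\nu$ has total schedule cost
$$
\int\lambda\,d\nu-\mu\int_0^Tp\,dt+(\text{integral of }R\text{ over the assignment}). \tag{2}
$$
Hence $\tau$ is optimal if it carries $\nu$ to $\mu\,dt$. We then call $p$ a *shadow-price toll* for $\nu$.

Such a toll exists for every density of mass $N$. Indeed, Kantorovich duality for a continuous cost on compact spaces gives a continuous $p$ and a feasible assignment supported on $\{R=0\}$ (Villani 2009, Theorem 5.10). At almost every $x$ the minimizing time is unique, because it solves $f_z(t-\theta,y)=-\lambda_\theta(x)$.

**Lemma 3.1 (Clearing levels).** Let $\phi(z,y)$ be continuous, with difference quotients in $z$ lying in $[\ddot c_{\min},\ddot c_{\max}]$. Let $\nu\in\mathcal D$ and $0<t<t'<T$. If $\nu\{\phi(t-\theta,y)\ge q\}=\mu t$ and $\nu\{\phi(t'-\theta,y)\ge q'\}=\mu t'$, then $q'-q\le\eta\,\ddot c_{\max}(t'-t)$.

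**Lemma 3.2 (Regular toll).** Under (1), every $\nu\in\mathcal D$ has a shadow-price toll such that $c(x,\cdot)+p$ is $\kappa$-strongly convex for all $x$ and $p'$ has total variation $O(1)$.

*Proof.* See Appendix A.1 for both lemmas.

### 3.2 The Grid Mechanism

1. Divide each side of $X$ into $\lfloor M^{1/d}\rfloor$ equal parts. Each user reports a cell.
2. Spread each reported mass uniformly over its cell, obtaining a density $\hat\nu$. Compute a shadow-price toll $p$ for $\hat\nu$ and its map $\tau$, using Lemma 3.2 when it applies.
3. Let $Q_m$ be the law of $\tau(x')$ for $x'$ uniform on cell $m$, and let $P_m=\int p\,dQ_m$.

For $d=1$ this is the assignment of Sakai and Kawase. The toll differs in that demand is spread over each slot instead of being placed at its midpoint.

**Theorem 3.3 (Quadratic guarantees).** The grid mechanism has $L\lesssim\Delta^2$ and $\bar\varepsilon\lesssim\Delta^2$. For every $\nu\in\mathcal D$, the loss is also $O(\Delta^2)$ at every reporting equilibrium, that is, whenever almost all users send messages minimizing $C(\cdot;x)$. Under (1), $\varepsilon\lesssim\Delta^2$.

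*Proof.* See Appendix A.2.

### 3.3 The Comparison Mechanism

Assume (1). Divide $[0,T]$ into $K\ge2$ windows of length $\delta=T/K$, with right endpoints $t_k=k\delta$. Let $c_k(x)$ be the mean of $c(x,\cdot)$ over window $k$, and put
$$
D_k(x)=\frac{c_{k+1}(x)-c_k(x)}\delta\quad(1\le k<K),\qquad h=\frac{\kappa\delta}2 .
$$
Fix offsets $\xi_k\in[0,1)$ and lattices $\mathcal L_k=h(\mathbb Z+\xi_k)$.

1. The truthful message of $x$ lists the numbers $D_k(x)$, each rounded down to $\mathcal L_k$. The menu consists of the lists that arise from some type.
2. Let $N_k(q)$ be the mass of users whose $k$th entry is at least $q$. Let $q_k^-$ be the largest $q\in\mathcal L_k$ with $N_k(q)\ge\mu t_k$.
3. If $q_{k+1}^-+h-q_k^->\ddot c_{\min}\delta$ for some $k$, assign everyone a uniform time in $[0,T]$, with no toll.
4. Otherwise, for each user draw $q_k\in\{q_k^-,q_k^-+h\}$ so that $\mathbb E N_k(q_k)=\mu t_k$. Assign a uniform time in the first window $k$ whose entry is at least $q_k$, or in window $K$ if there is none. Charge $\Pi_k$ for window $k$, where $\Pi_{k+1}=\Pi_k-\delta q_k$ and $\min_k\Pi_k=0$.

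The resulting law of the time is $Q_m$, and the expected charge is $P_m$.

**Theorem 3.4 (Exact strategyproofness).** Under (1), the comparison mechanism is feasible and strategyproof, and $L\lesssim\delta^2$. For suitable offsets it has $O(\delta^{-2d})$ messages. Hence, for every $M$, some strategyproof mechanism with $M$ messages has $L\lesssim\Delta$.

*Proof.* See Appendix A.3.

## 4. Strategyproofness Analysis

### 4.1 The Lower Bound

**Theorem 4.1 (Threshold for the misreporting gain).** Under Assumptions 2.1 and 2.2, every mechanism with $M$ messages satisfies
$$
\frac L\Delta+\frac{\bar\varepsilon}{\Delta^2}\gtrsim1 .
$$

The exponent has a simple explanation. A loss of $\delta^2$ calls for about $1/\delta$ indifference surfaces at each demand. There are about $1/\delta$ demands whose surfaces have distinguishable directions. Together these $\delta^{-2}$ surfaces cut the type space into pieces of diameter about $\delta^2$. The proof must exclude savings from bending the surfaces with lotteries, sharing them between demands, or letting cells straddle them at a small gain.

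### 4.2 A Family of Test Demands

Fix a smooth function $\psi$ with compact support in $(0,T)$ and with $\psi'=1$ on $[T/4,3T/4]$. Choose $\bar\omega>0$ with $\bar\omega\max|\psi''|\le\eta\,\ddot c_{\min}$ and $\bar\omega<\ddot c_{\min}T/8$. For $|\omega|\le\bar\omega$, let $\tau_\omega(x)$ be the best time under the toll $\omega\psi$.

**Lemma 4.2 (Test demands).** The toll $\omega\psi$ is a shadow-price toll for some $\nu_\omega\in\mathcal D$, and
$$
\tau_\omega(x)=\theta+\zeta(\omega,y)\qquad\text{if }|\theta-T/2|\le T/8 .
$$
Given a mechanism, let $Q^\omega_m$, $C_\omega$ and $g_\omega$ refer to truthful reports under $\nu_\omega$. Put $V_\omega(m;x)=\int(t-\tau_\omega(x))^2\,dQ_m^\omega$ and $\ell_\omega(x)=V_\omega(r(x);x)$. Then
$$
\int_Xg_\omega\,dx\lesssim\bar\varepsilon,\qquad\int_X\ell_\omega\,dx\lesssim L .
$$

*Proof.* See Appendix A.4.

Take $\omega_1,\dots,\omega_d\in(-\bar\omega,\bar\omega)$ from Assumption 2.2, and let $x_0=(T/2,y_0)$. The vectors
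$$
\nabla_xc_t(x_0,\tau_{\omega_i}(x_0))=-f_{zz}\cdot(1,\nabla_y\zeta(\omega_i,y_0))
$$
form a basis. By continuity, there are a small closed ball $B$ centered at $x_0$, closed intervals $I_i\subset(-\bar\omega,\bar\omega)$ around $\omega_i$, and constants $z_0,a_0>0$ with the following properties.

- (L1) If $x,x'\in B$, $\omega\in I_i$ and $|t-\tau_\omega(x)|\le z_0$, then $c$ is smooth near $(x',t)$.
- (L2) For each $i$, some coordinate $w$ of $y$ satisfies $|\partial_\omega\partial_w\zeta|\ge a_0$ for $\omega\in I_i$ and $x\in B$.
- (L3) For any $x,x'\in B$ there is an $i$ such that, after possibly exchanging $x$ and $x'$, we have $c_t(x,s)-c_t(x',s)\ge a_0|x-x'|$ for all $s\in\bigcup_{\omega\in I_i}\tau_\omega(B)$.

Let $B'$ and $U$ be the concentric balls with one half and one quarter of the radius of $B$.

### 4.3 Responses at a Small Scale

Let $\sigma\in(0,1)$ and let $b>0$ be small. Suppose that a mechanism satisfies
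$$
\int_Xg_\omega\,dx\le\sigma b^2,\qquad\int_X\ell_\omega\,dx\le\sigma b\qquad\text{for all }|\omega|\le\bar\omega. \tag{3}
$$
We will show that its menu separates most types that are much farther apart than $b$. Implicit constants do not depend on $\sigma$ or $b$.

Let $m_\omega(x)$ be the first minimizer of $C_\omega(m;x)+bV_\omega(m;x)$, and let $\bar t_\omega(x)$ be the mean of its lottery. Put $e_\omega=\ell_\omega+g_\omega/b$. Comparing $m_\omega(x)$ with $r(x)$ gives
$$
V_\omega(m_\omega(x);x)\le e_\omega(x),\qquad
C_\omega(m_\omega(x);x)-\min_mC_\omega(m;x)\le b\,e_\omega(x). \tag{4}
$$
Both inequalities also hold for the message $r(x)$. By (3), $\int e_\omega\le2\sigma b$.

Write $x+b$ for $(\theta+b,y)$. For finite sets $\Omega_i\subset I_i$, define
$$
Z_i(x)=\operatorname*{avg}_{\omega\in\Omega_i}\frac{\bigl(\bar t_\omega(x+2b)-\bar t_\omega(x+b)\bigr)_+}{b},\qquad
E_i(x)=\operatorname*{avg}_{\omega\in\Omega_i}\sum_{j=0}^2\frac{e_\omega(x+jb)}b .
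$$

**Proposition 4.3 (Average response).** If (3) holds and $b\le b_0(\sigma)$, the sets $\Omega_i$ can be chosen so that $\int_U(1-Z_i)_+\,dx\lesssim\sigma^{1/4}$ for every $i$.

*Proof.* See Appendix A.5.

This is the central estimate. For a single demand, $\bar t_\omega$ can be constant over distances of order $\sqrt b$. Averaged over demands, it must respond to changes of size $b$. The next lemma shows that large menu cells prevent such a response.

**Lemma 4.4 (Distant types with one message).** There is a constant $A_1$ such that the following holds for small $b$. If $x,x'\in U$, $r(x)=r(x')$ and $|x-x'|\ge A_1b$, then for some $i$, after possibly exchanging $x$ and $x'$,
$$
Z_i(x)\lesssim E_i(x)+E_i(x')+b .
$$

*Proof.* See Appendix A.6, which also completes the proof of Theorem 4.1.

## 5. Efficiency Analysis

One more lower bound is needed. It does not involve incentives.

**Proposition 5.1.** Under Assumptions 2.1 and 2.2, every mechanism with $M$ messages has $L\gtrsim\Delta^2$.

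Let $L^*(M,e)$ be the infimum of $L$ over mechanisms with $M$ messages and $\varepsilon\le e$. Let $M^*(l,e)$ be the least number of messages that allows $L\le l$ and $\varepsilon\le e$.

**Theorem 5.2 (The trade-off).** Under Assumptions 2.1 and 2.2 and condition (1), there are constants $0<a<A$ such that
$$
L^*(M,e)\asymp\begin{cases}\Delta,&0\le e\le a\Delta^2,\\ \Delta^2,&e\ge A\Delta^2.\end{cases}
$$
For all $0<l\le1$ and $e\ge0$, with $1/0=\infty$,
$$
M^*(l,e)\asymp\Bigl(\max\bigl\{l^{-1},\min\{e^{-1},l^{-2}\}\bigr\}\Bigr)^{d/2}.
$$
Both statements remain true with $\bar\varepsilon$ in place of $\varepsilon$.

*Proof.* See Appendix A.7 for both results.

## 6. Discussion

### 6.1 Role of Heterogeneity

For $d=1$ the lotteries of the grid mechanism are ordered in time, so $C(m+1;\theta)-C(m;\theta)$ is nonincreasing in $\theta$. Choose tolls that make this difference vanish at the boundary between the two slots. This standard adjustment gives exact strategyproofness and keeps $L=O(\Delta^2)$.

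Under Assumption 2.2, no change of tolls, assignments or menu can do the same. The quadratic misreporting gain considered by Sakai and Kawase is then necessary for a quadratic loss, and even for a loss $o(\Delta)$. Under (1), an operator who insists on $\varepsilon=o(\Delta^2)$ can move to exact strategyproofness at only a constant factor in the loss.

### 6.2 Role of Demand Uncertainty

The lower bound uses only the fact that $r$ is the same for all test demands. It remains true if the operator learns $\nu$ exactly before choosing lotteries and tolls. The test demands form a one-parameter family, which can be taken arbitrarily close to uniform demand at the expense of the constants.

Some uncertainty is essential. If $\nu$ is known before $r$ is chosen and (1) holds, posting the clearing prices of Appendix A.3 on $M$ windows gives zero gain and loss $O(M^{-2})$. Our bounds concern one round of reports from a common menu, and they do not cover protocols in which users answer after prices are announced.

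## 7. Conclusion

With nondegenerate heterogeneity, a misreporting gain of order $\Delta^2$ cannot be removed without a loss of order at least $\Delta$. Under the curvature condition this bound is attained, and exact strategyproofness squares the required menu size. We have not determined the best strategyproof rate when that condition fails, nor the constant at which the threshold occurs.

## Appendix A. Proof Details

### A.1 Proofs of Lemmas 3.1 and 3.2

*Lemma 3.1.* We may assume $q'>q$. Let $z(q,y)$ solve $\phi(z,y)=q$. The two sets are $\{\theta\le t-z(q,y)\}$ and $\{\theta\le t'-z(q',y)\}$, and $z(q',y)-z(q,y)\ge(q'-q)/\ddot c_{\max}$. The density bound gives
$$
\mu(t'-t)\le\nu^{\rm peak}\bigl(t'-t-(q'-q)/\ddot c_{\max}\bigr)_+ ,
$$
which rearranges to the claim. ∎

*Lemma 3.2.* The level sets of $c_t(\cdot,t)$ are null. So for each $t\in(0,T)$ there is $q(t)$ with $\nu\{c_t(x,t)\ge q(t)\}=\mu t$, and $|q|\le\max|c_t|$. By Lemma 3.1, $q(t)-\eta\ddot c_{\max}t$ is nonincreasing. Thus $q$ has variation $O(1)$, and $c_t(x,t)-q(t)$ increases at rate at least $\kappa$.

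For $p(t)=-\int_0^tq$ we obtain
$$
\{\tau<t\}\subset\{c_t(x,t)\ge q(t)\}\subset\{\tau\le t\}.
$$
Hence $\tau$ carries $\nu$ to $\mu\,dt$. ∎

### A.2 Proof of Theorem 3.3

The mechanism is feasible because $\tau$ carries $\hat\nu$ to $\mu\,dt$. Fix any reported masses. Let $\bar R(x)$ be the mean of $R(x,\tau(x'))$ over $x'$ in the cell of $x$. Then $C(r(x);x)=\lambda(x)+\bar R(x)$, and $C(m;x)\ge\lambda(x)$ for all $m$. Hence $g\le\bar R$.

Suppose the reports come from demand $\nu$ and almost every user's message costs that user at most $C(r(x);x)$. This covers truthful reports and all equilibria. Total tolls equal $\mu\int p$, so the total schedule cost is at most $\int(\lambda+\bar R)\,d\nu-\mu\int p$. By (2), this is at most $J^*(\nu)+\int\bar R\,d\nu$. It remains to prove $\int_X\bar R\,dx\lesssim\Delta^2$.

For $v\in\mathbb R^d$ let $I(v)=\int_{X\cap(X-v)}R(x,\tau(x+v))\,dx$. The tolls cancel in $I(v)+I(-v)$, which equals
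$$
\int_{X\cap(X-v)}\bigl[c(x+v,\tau(x))-c(x,\tau(x))\bigr]dx+\int_{X\cap(X+v)}\bigl[c(x-v,\tau(x))-c(x,\tau(x))\bigr]dx .
$$
Where both integrands are present, their sum is $O(|v|^2)$. The rest of the domains has volume $O(|v|)$, and the integrands there are $O(|v|)$. Since $I\ge0$, we get $I(v)\lesssim|v|^2$. Cells have diameter $O(\Delta)$ and volume $\asymp\Delta^d$, so
$$
\int_X\bar R\,dx\lesssim\Delta^{-d}\int_{|v|\le O(\Delta)}I(v)\,dv\lesssim\Delta^2 .
$$

Finally, assume (1) and truthful reports. Then $\hat\nu\in\mathcal D$, and Lemma 3.2 gives
$$
\kappa|\tau(x)-\tau(x')|^2\le R(x,\tau(x'))+R(x',\tau(x))\lesssim|x-x'|\,|\tau(x)-\tau(x')| .
$$
Therefore $R(x,\tau(x'))\lesssim|x-x'|^2$, and $g\le\bar R\lesssim\Delta^2$. ∎

### A.3 Proof of Theorem 3.4

We have $D_k(x)=\phi(t_k-\theta,y)$, where
$$
\phi(z,y)=\delta^{-2}\int_0^\delta\!\int_0^\delta f_z(z+v-v',y)\,dv\,dv'.
$$
This $\phi$ satisfies the hypothesis of Lemma 3.1, and $D_{k+1}-D_k\ge\ddot c_{\min}\delta$. The functions $D_k$ have a common Lipschitz constant $\Lambda$ independent of $\delta$.

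*Step 1: Incentives and feasibility.* The outcome in step 3 of the mechanism is feasible and gives zero gain. In step 4, $D_k(x)-q_k$ is nondecreasing in $k$ for every type and every draw. Also,
$$
(c_{k+1}(x)+\Pi_{k+1})-(c_k(x)+\Pi_k)=\delta(D_k(x)-q_k).
$$
So the first $k$ with $D_k(x)\ge q_k$, or $K$ if there is none, is a best window. Call it $k(x)$. Since $q_k\in\mathcal L_k$, rounding does not change these comparisons, and the truthful message obtains $k(x)$. Hence $g\equiv0$.

Every message belongs to some type. A message is therefore assigned to one of the first $k$ windows exactly when its $k$th entry is at least $q_k$. These windows receive mass $\mathbb EN_k(q_k)=\mu t_k$, which proves feasibility.

*Step 2: Loss.* Under truthful reports from $\nu\in\mathcal D$, choose $q_k^\circ\in[q_k^-,q_k^-+h]$ with $\nu\{D_k\ge q_k^\circ\}=\mu t_k$. By Lemma 3.1,
$$
q_{k+1}^-+h-q_k^-\le\eta\ddot c_{\max}\delta+2h=\ddot c_{\min}\delta,
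$$
so the mechanism reaches step 4.

Let $\Pi^\circ$ and $k^\circ(x)$ be the clearing prices and best windows defined by $q^\circ$. If $\min(k(x),k^\circ(x))\le j<\max(k(x),k^\circ(x))$, then $D_j(x)$ lies between $q_j$ and $q_j^\circ$, so $|D_j(x)-q_j^\circ|\le h$. There are at most two such $j$, because $D_j-q_j^\circ$ increases by at least $\kappa\delta=2h$ at each step. Thus
$$
c_{k(x)}(x)+\Pi^\circ_{k(x)}\le\min_k\{c_k(x)+\Pi_k^\circ\}+2h\delta .
$$
Take $p$ and $\tau$ from Lemma 3.2, and let $k^*(x)$ be the window containing $\tau(x)$. Both $k(\cdot)$ and $k^*(\cdot)$ put expected mass $\mu\delta$ in each window. The prices therefore cancel, and $J(\nu)\le\int c_{k^*(x)}(x)\,d\nu+N\kappa\delta^2$.

For almost every $x$, the function $c_t(x,\cdot)+p'$ changes sign inside window $k=k^*(x)$. On that window, $R(x,\cdot)\le\delta(\ddot c_{\max}\delta+\operatorname{osc}_kp')$, where $\operatorname{osc}_k$ is the oscillation over the window's interior. By (2),
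$$
\int c_{k^*(x)}(x)\,d\nu-J^*(\nu)\le\mu\delta^2\sum_k(\ddot c_{\max}\delta+\operatorname{osc}_kp')\lesssim\delta^2 .
$$

*Step 3: Menu size.* Partition $X$ into $O(\delta^{-2d})$ boxes of diameter at most $h/(\Lambda K)$. Draw the offsets independently and uniformly. On a given box, the range of $D_k$ contains at most one point of $\mathcal L_k$, and it contains one with probability at most $1/K$. Each $k$ for which this happens at most doubles the number of messages on the box. The expected number of messages on the box is thus at most $(1+1/K)^K<3$. Some choice of offsets therefore gives $O(\delta^{-2d})$ messages.

For large $M$, take $K\asymp M^{1/(2d)}$. For bounded $M$, use a single message. ∎

### A.4 Proof of Lemma 4.2

The function $c(x,\cdot)+\omega\psi$ is $(1-\eta)\ddot c_{\min}$-strongly convex. It is stationary at $t$ exactly when $\theta=t-\zeta(\omega\psi'(t),y)$. The right side fixes $0$ and $T$ and has difference quotients in $[1-\eta,1+\eta]$. Its inverse is therefore $\tau_\omega(\cdot,y)$. The stated formula follows from $|\zeta(\omega,y)|<T/8$.

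Set $\nu_\omega=\mu\,\partial_\theta\tau_\omega/|Y|$. Then $\tau_\omega$ carries $\nu_\omega$ to $\mu\,dt$, and
$$
\frac{\mu}{2|Y|}\le\nu_\omega\le\frac{\nu^{\rm peak}}{|Y|}.
$$
The lower bound on $\nu_\omega$ gives $\int g_\omega\lesssim\bar\varepsilon$. By (2), the total loss at $\nu_\omega$ is $\iint R(x,t)\,dQ^\omega_{r(x)}\,d\nu_\omega$. Strong convexity gives $R(x,t)\gtrsim(t-\tau_\omega(x))^2$, and so $\int\ell_\omega\lesssim L$. ∎

### A.5 Proof of Proposition 4.3

Fix $i$ and the coordinate $w$ in (L2). Fix a smooth cutoff $0\le\chi\le1$ that is supported in the interior of $B$ and equals $1$ on $B'$. In this subsection put
$$
\delta=\sqrt{\sigma b},\qquad\rho=\sigma^{1/4}\sqrt b ,
$$
and take $b$ small enough that $b\le\rho\le1$.

For $\omega\in I_i$ we use coordinates $(s,y)$ with $s=\theta+\zeta(\omega,y)$. On $B$ this change of variables is smooth, uniformly in $\omega$. It preserves volume and commutes with $x\mapsto x+b$.

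We first replace $\bar t_\omega$ by a function with small variation in $w$. We then turn that integral bound into a pointwise bound, and finally average over $\omega$.

#### A.5.1 A smooth substitute for the mean time

**Lemma A.1.** For each $\omega\in I_i$ there is a smooth function $F(s,y)$ on $\mathbb R^d$, equal to $s$ outside a compact set, such that
$$
\int\bigl(|F-s|+|F_w|+(F_s)_-\bigr)\lesssim\delta,\qquad\int_{B'}|F-\bar t_\omega|\lesssim\delta^2 .
$$

*Proof.* Drop the index $\omega$, and write $\zeta=\zeta(\omega,y)$. Define
$$
G(z,y)=f(\zeta+z,y)-f(\zeta,y)+\omega z+bz^2,\qquad
W_m(s,y)=\int\bigl[G(t-s,y)-\omega t\bigr]dQ_m+P_m .
$$
Then $C(m;x)+bV(m;x)=W_m+f(\zeta,y)+\omega s$. So $m(x)$ attains $W=\min_mW_m$.

The function $G$ has a Lipschitz gradient on the relevant compact set and is smooth for $|z|\le z_0$. It satisfies $G(0,y)=G_z(0,y)=0$. Put $G_0(y)=G_{zz}(0,y)\ge\ddot c_{\min}$. Then
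$$
|G_z|\lesssim|z|,\qquad|G_z-G_0z|+|G_w|\lesssim z^2 .
$$
Almost everywhere, $\nabla W=\nabla W_{m(x)}$. By (4),
$$
W_s=-G_0\cdot(\bar t-s)+O(e),\qquad|W_s|\lesssim\sqrt e,\qquad|W_w|\lesssim e . \tag{5}
$$

For $|z|<z_0$ we have $G_{zz}=G_0+O(|z|)$, $G_{zw}=O(|z|)$ and $G_{ww}=O(z^2)$. Second difference quotients of $G$ are bounded everywhere. Hence, at every $z$, their upper limit in a direction $(v_1,v_2)$ of the $(z,w)$-plane is at most $O(v_1^2+z^2v_2^2)$. In the direction $(1,0)$ it is at most $G_0+O(|z|)$.

A centered second difference of $W$ at $x$ is at most that of $W_{m(x)}$. Integrate against a nonnegative test function, and apply Fatou's lemma and (4). For a constant $A_2$ this gives, in the sense of distributions,
$$
D^2_{(s,w)}W\le A_2\operatorname{diag}(1,e),\qquad W_{ss}\le G_0+A_2\sqrt e . \tag{6}
$$

Let hats denote mollification. Choose its radius so small that, on the support of $\chi$, $|\hat G_0-G_0|\le\delta$ and $\|\hat W_s-W_s\|_{L^1}\le\delta^2$. By Jensen's inequality, (6) and the last two bounds in (5) hold pointwise for $\hat W,\hat G_0,\hat e$. The integral of $\hat e$ over the support of $\chi$ is at most $2\delta^2$.

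The matrix $S=A_2\operatorname{diag}(1,\hat e)-D^2_{(s,w)}\hat W$ is positive semidefinite. One integration by parts gives $\int\chi S_{11}\lesssim1$ and $\int\chi S_{22}\lesssim\delta^2$. Since $|\hat W_{sw}|\le\sqrt{S_{11}S_{22}}$, we get $\int\chi|\hat W_{sw}|\lesssim\delta$.

Set $F=s-\chi\hat W_s/G_0$. The bounds on $F-s$ and $F_w$ follow. The second inequality in (6) gives $(F_s)_-\lesssim\delta+\sqrt{\hat e}$ on the support of $\chi$, and $F_s=1$ elsewhere. The first relation in (5) gives the bound on $F-\bar t$. ∎

#### A.5.2 Truncation of the level curves

**Lemma A.2.** For $F$ as in Lemma A.1 there is a measurable function $u(s,y)$, Lipschitz in $(s,w)$, such that almost everywhere
$$
|u-s|\le\rho,\qquad0\le u_s\le3\rho/b,\qquad|u_w|\le\rho\,u_s , \tag{7}
$$
and
$$
\int\Bigl(u_s-\frac{(F(s+2b,y)-F(s+b,y))_+}b\Bigr)_+ds\,dy\lesssim\frac\delta\rho . \tag{8}
$$

*Proof.* *Step 1: Level curves.* Define
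$$
\Gamma(q,y)=q+\int\bigl(\mathbf 1\{F(s,y)<q\}-\mathbf 1\{s<q\}\bigr)ds .
$$
Call $(q,y)$ *simple* if $F(s,y)=q$ has exactly one solution $s$. That solution is then $\Gamma(q,y)$, and $\Gamma(q,\cdot)$ is continuous at $y$ by dominated convergence.

There is always at least one solution. By the one-dimensional area formula, the number of extra solutions has integral $\int(|F_s|-F_s)\lesssim\delta$ over $(q,y)$. So the pairs that are not simple have measure $O(\delta)$.

Fubini's theorem gives $\int|\Gamma-q|\,dq\,dy\le\int|F-s|\lesssim\delta$ and
$$
\int|\Gamma(q,y)-\Gamma(q,\tilde y)|\,dq\le\int|F(s,y)-F(s,\tilde y)|\,ds .
$$
Write $y=(w,y')$, and let $\operatorname{Var}(q,y')$ be the variation of $\Gamma(q,\cdot,y')$ over rational partitions. The last inequality and monotone convergence give $\int\operatorname{Var}\,dq\,dy'\le\int|F_w|\lesssim\delta$.

*Step 2: Truncation.* Put
$$
\Gamma_1(q,w,y')=\inf_{w'\in\mathbb Q}\{\Gamma(q,w',y')+\rho|w-w'|\},
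$$
and let $\bar\Gamma$ be $\Gamma_1$ clipped to $[q-\rho,q+\rho]$. Then $\bar\Gamma$ is $\rho$-Lipschitz in $w$.

Fix $(q,y')$ and suppress it. At a simple point, $\Gamma_1(w)\le\Gamma(w)$. If the inequality is strict, then $\Gamma(w)-\Gamma(w')>\rho|w-w'|$ for some rational $w'$. By continuity at $w$, the same holds with $w$ replaced by a nearby rational on the side away from $w'$. So $w$ lies in an open interval with rational endpoints across which $\Gamma$ changes by more than $\rho$ times the length. By Vitali's covering lemma, such points $w$ have measure at most $3\operatorname{Var}/\rho$.

Also, $\{|\Gamma-q|>\rho\}$ has measure $O(\delta/\rho)$. Thus the set $\mathcal E$ of pairs $(q,y)$ that are not simple or have $\bar\Gamma\ne\Gamma$ has measure $O(\delta/\rho)$.

*Step 3: Reconstruction.* Let $H$ equal $0$ on $(-\infty,-2b]$, equal $1$ on $[-b,\infty)$, and be linear in between. Define
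$$
u(s,y)=s+\int\bigl[H(s-\bar\Gamma(q,y))-H(s-q)\bigr]dq .
$$
Since $|\bar\Gamma-q|\le\rho$ and $H$ is nondecreasing, $|u-s|\le\rho$. Moreover,
$$
u(\tilde s,\tilde y)-u(s,y)=\int\bigl[H(\tilde s-\bar\Gamma(q,\tilde y))-H(s-\bar\Gamma(q,y))\bigr]dq .
$$
So $u$ is nondecreasing in both directions $(\rho,\pm1)$ of the $(s,w)$-plane, and almost everywhere
$$
b\,u_s=\bigl|\{q:\ s+b<\bar\Gamma(q,y)<s+2b\}\bigr|\le b+2\rho .
$$
This proves the Lipschitz property and (7).

If $q$ belongs to the displayed set and $(q,y)\notin\mathcal E$, then $F(s+b,y)<q<F(s+2b,y)$. The measure of the remaining $q$ has integral $b|\mathcal E|$ over $(s,y)$. This proves (8). ∎

#### A.5.3 Averaging over demands

Return to the coordinates $(\theta,y)$, and write $u^\omega$ for the function of Lemma A.2. Put $a_\omega=\partial_w\zeta(\omega,y)$. On $B$, (7) becomes
$$
|u^\omega-\tau_\omega|\le\rho,\qquad0\le u^\omega_\theta\le3\rho/b,\qquad|u_w^\omega-a_\omega u_\theta^\omega|\le\rho\,u_\theta^\omega . \tag{9}
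$$

**Lemma A.3.** For small $\rho$ there is a finite set $\Omega_i\subset I_i$ with
$$
\int\chi\Bigl(\operatorname*{avg}_{\omega\in\Omega_i}u_\theta^\omega-1\Bigr)^2dx\lesssim\frac{\rho^2}b+\rho\log\frac1\rho .
$$

*Proof.* By (9), $\int_B(u_\theta^\omega+|u_w^\omega|)\lesssim1$. Integration by parts gives $\int\chi(u_\theta^\omega-1)=O(\rho)$. The upper bound on $u^\omega_\theta$ gives
$$
\int\chi(u^\omega_\theta-1)^2\lesssim\rho/b . \tag{10}
$$

Take $\omega\ne\omega'$ and put $\alpha=|\omega-\omega'|$. Write $u,\tau,a$ and $u',\tau',a'$ for the corresponding functions. By (L2), $|a'-a|\ge a_0\alpha$. By smoothness, $|\nabla(a'-a)|\lesssim\alpha$. So $\varphi=\chi/(a'-a)$ satisfies $|\nabla\varphi|\lesssim1/\alpha$.

Write $\{u,v\}=u_\theta v_w-u_wv_\theta$. For functions Lipschitz in $(\theta,w)$, integration by parts gives $\int\varphi\{u,v\}=-\int u\{\varphi,v\}$. Therefore
$$
\int\varphi\bigl(\{u,u'\}-\{\tau,\tau'\}\bigr)=-\int(u-\tau)\{\varphi,u'\}+\int(u'-\tau')\{\varphi,\tau\}=O(\rho/\alpha).
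$$
We have $\{\tau,\tau'\}=a'-a$. By (9), $|\{u,u'\}-(a'-a)u_\theta u'_\theta|\le2\rho\,u_\theta u'_\theta$. Hence $I=\int\chi u_\theta u'_\theta$ satisfies
$$
\Bigl|I-\int\chi\Bigr|\le\frac{2\rho}{a_0\alpha}\,I+O(\rho/\alpha).
$$
If $\alpha\ge4\rho/a_0$, this first gives $I\lesssim1$ and then $I=\int\chi+O(\rho/\alpha)$. Consequently,
$$
\int\chi(u_\theta-1)(u'_\theta-1)=O(\rho/\alpha). \tag{11}
$$

Let $\Omega_i$ be a maximal arithmetic progression in $I_i$ with step $4\rho/a_0$. It has $n\asymp1/\rho$ points. Expanding the square and using (10) and (11) bounds the integral by a constant times $n^{-1}\bigl(\rho/b+\sum_{j\le n}1/j\bigr)$. ∎

*Completion of the proof of Proposition 4.3.* Take $b$ small enough that $\rho\log(1/\rho)\le\sigma^{1/2}$ and $x+2b\in B'$ for all $x\in U$. Since $\rho^2/b=\sigma^{1/2}$, Lemma A.3 shows that the average of $u_\theta^\omega$ is within $O(\sigma^{1/4})$ of $1$ in $L^1(U)$. By (8) and Lemma A.1,
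$$
\int_U\Bigl(\operatorname*{avg}_{\omega\in\Omega_i}u_\theta^\omega-Z_i\Bigr)_+\lesssim\frac\delta\rho+\frac{\delta^2}b=\sigma^{1/4}+\sigma .
$$
Adding the two bounds proves the proposition. ∎

### A.6 Proofs of Lemma 4.4 and Theorem 4.1

*A two-point inequality.* Fix $\omega\in I_i$ and $s\in\tau_\omega(B)$. For a message $m$, let $\langle m\rangle$ be the mean of $Q_m^\omega$, and let $v(m)=\int(t-s)^2dQ_m^\omega$. Suppose that $m_1$ is within $g_1$ of optimal for $x_1\in B$, and $m_2$ is within $g_2$ of optimal for $x_2\in B$.

Put $\Psi=c(x_1,\cdot)-c(x_2,\cdot)$. Adding the two optimality inequalities gives $\int\Psi\,d(Q_{m_1}^\omega-Q_{m_2}^\omega)\le g_1+g_2$. For all $t\in[0,T]$,
$$
\Psi(t)=\Psi(s)+\Psi'(s)(t-s)+O\bigl(|x_1-x_2|(t-s)^2\bigr).
$$
For $|t-s|\le z_0$ this follows from (L1). Otherwise it follows from $|\Psi|+|\Psi'|\lesssim|x_1-x_2|$. Hence
$$
\bigl(c_t(x_1,s)-c_t(x_2,s)\bigr)\bigl(\langle m_1\rangle-\langle m_2\rangle\bigr)\le g_1+g_2+O\bigl(|x_1-x_2|(v(m_1)+v(m_2))\bigr). \tag{12}
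$$

*Proof of Lemma 4.4.* Take $A_1=2+4\ddot c_{\max}/a_0$. Choose $i$ and the order of $x,x'$ by (L3), and let $m=r(x)=r(x')$. Fix $\omega\in\Omega_i$, and put
$$
s=\tau_\omega(x),\qquad m^{(j)}=m_\omega(x+jb),\qquad\tilde e=e_\omega(x')+\sum_{j=0}^2e_\omega(x+jb)+b^2 .
$$
By (4) and $\tau_\omega(x+jb)=s+jb$, the numbers $v(m),v(m^{(1)}),v(m^{(2)})$ are $O(\tilde e)$. Message $m$ is within $b\tilde e$ of optimal for both $x$ and $x'$. Message $m^{(j)}$ is within $b\tilde e$ of optimal for $x+jb$.

Apply (12) to $(x,m)$ and $(x+b,m^{(1)})$. The first factor is at least $\ddot c_{\min}b$, so $\langle m\rangle-\langle m^{(1)}\rangle\lesssim\tilde e$.

Apply (12) to $(x+2b,m^{(2)})$ and $(x',m)$. The first factor is at least
$$
a_0|x-x'|-2\ddot c_{\max}b\ge\tfrac12a_0|x-x'|\ge a_0b,
$$
and the two types are at most $2|x-x'|$ apart. So $\langle m^{(2)}\rangle-\langle m\rangle\lesssim\tilde e$.

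Together these give $(\bar t_\omega(x+2b)-\bar t_\omega(x+b))_+\lesssim\tilde e$. Divide by $b$ and average over $\Omega_i$. ∎

*Proof of Theorem 4.1.* Assume (3). Let $\mathcal G$ be the set of $x\in U$ such that $Z_i(x)\ge1/2$ and $E_i(x)\le\sqrt\sigma$ for all $i$. We have $\int_UE_i\le6\sigma$. Proposition 4.3 and Markov's inequality give $|U\setminus\mathcal G|\lesssim\sigma^{1/4}$.

Fix $\sigma$ small and then $b_0$ small, depending only on the model. For $b\le b_0$ we then have $|\mathcal G|\ge|U|/2$. Moreover, two points of $\mathcal G$ with the same message are less than $A_1b$ apart, since otherwise Lemma 4.4 would give $1/2\lesssim\sqrt\sigma+b$. Each message thus covers volume $O(b^d)$ of $\mathcal G$. So (3) implies $M\ge a_1b^{-d}$ for a constant $a_1>0$.

Now choose $b=b_1\Delta$, where $0<b_1\le b_0$ and $b_1^d<a_1$. Then $a_1b^{-d}>M$, so (3) fails. By Lemma 4.2, either $\bar\varepsilon\gtrsim\sigma b_1^2\Delta^2$ or $L\gtrsim\sigma b_1\Delta$. ∎

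### A.7 Proofs of Proposition 5.1 and Theorem 5.2

*Proposition 5.1.* By (H3), the map $\Phi=(\tau_{\omega_1},\dots,\tau_{\omega_d})$ is bi-Lipschitz on a small ball around $x_0$. Let $z_m\in\mathbb R^d$ list the means of $Q_m^{\omega_1},\dots,Q_m^{\omega_d}$. Then $\sum_i\ell_{\omega_i}(x)\ge|\Phi(x)-z_{r(x)}|^2$.

The points of the ball whose images lie within $a_2\Delta$ of some $z_m$ have volume $O(Ma_2^d\Delta^d)=O(a_2^d)$. For a small constant $a_2$, this is at most half the volume of the ball. Lemma 4.2 then gives $L\gtrsim\Delta^2$. ∎

*Theorem 5.2.* For $e\le a\Delta^2$ with $a$ small, combine Theorems 4.1 and 3.4. For $e\ge A\Delta^2$ with $A$ large, combine Proposition 5.1 and Theorem 3.3.

Now suppose $L\le l$ and $\bar\varepsilon\le e$. Proposition 5.1 gives $\Delta^{-2}\gtrsim l^{-1}$, and Theorem 4.1 gives $\Delta^{-2}\gtrsim\min\{e^{-1},l^{-2}\}$.

Conversely, for $e>0$ the grid mechanism achieves $L\le l$ and $\varepsilon\le e$ with $\Delta^{-2}\lesssim\max\{l^{-1},e^{-1}\}$. For every $e\ge0$, the comparison mechanism does so with $\Delta^{-2}\lesssim l^{-2}$. Since $l\le1$, the smaller of these two bounds is $\max\{l^{-1},\min\{e^{-1},l^{-2}\}\}$. The formula follows from $M=\Delta^{-d}$.

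The lower bounds were proved for $\bar\varepsilon$ and the upper bounds for $\varepsilon$, so both versions of the theorem follow. ∎
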